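# Sublinear-Time Reconstruction of Signals Sparse in the Hermite Domain with Unknown Scaling Factor and Time Shift

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hermite transform, sparse signal processing, scaling factor, time shift, concentration measure, instantaneous frequency, uncertainty principle.

**Abstract.** A signal has a concentrated Hermite expansion only if the scaling factor and the time shift of the basis are chosen well. It is shown that these two parameters, the orders of the components and their amplitudes can be found together, without computing a full transform. Let the orders be less than $N$, the scaling factor lie in $[1/L,L]$ and the shift in $[-L,L]$. For any signal of energy at most one, a randomized algorithm returns, with probability at least 0.99, a $K$-term expansion with squared error at most $(1+\varepsilon)E^2+\delta^2$. Here $E$ is the best $K$-term error over all admissible parameters. The numbers of samples and operations are polynomial in $K$, $L$, $1/\varepsilon$, $\log N$ and $\log(1/\delta)$. No separation of the orders and no noise model are assumed. Samples are taken non-adaptively at real instants, and an operation on real numbers or an evaluation of a Hermite function has unit cost. The proof rests on a fast search for frequency modulated components and on an uncertainty principle for two Hermite bases.

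## Introduction

Hermite functions give compact representations of QRS complexes, ultra-wideband pulses and other signals of finite duration [1, 2]. Unlike the Fourier basis, the Hermite basis has a preferred centre and a preferred width. A function of order $p$ loses its one-term representation once the scale is wrong by about $1/p$, or the shift by about $1/\sqrt p$.

Brajović's thesis [1] treats the two resulting problems separately. The parameters are chosen from the complete signal, by descent on the $\ell_1$-norm of the coefficients and a direct search over shifts. Reconstruction from a reduced set of samples is then analysed with the parameters fixed (see also [3]). The descent has no global guarantee. An exhaustive search has one, but it examines on the order of $N^{3/2}$ parameter pairs, with $N$ coefficients for each.

Other earlier work assumes a known basis. Recovery by $\ell_1$ minimization [4] processes all $N$ coefficients. The generalized Prony method [5] uses exact derivative values. Running times polynomial in $K$ and $\log N$ are known for Fourier sums [6], even without a frequency gap [7]. For Legendre and Jacobi transforms they are known under conditions on the support [8, 9]. The sublinear methods of [10] concern bounded product bases, and the Hermite transform of [11] is a quantum algorithm. I know of no published method that finds the scale, the shift and a sparse Hermite expansion in time polynomial in $K$ and $\log N$.

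Such a method is given here. The first section states the main theorem. The second shows how to list all Hermite functions, of any admissible order, scale and shift, that correlate with a signal. This also gives a global minimization of a noise-tolerant form of the concentration measure of [1]. The third section proves the uncertainty principle. The fourth combines these results into an iteration that halves the error until the noise level is reached.

Several ideas are borrowed. The search tree follows Goldreich and Levin [12] and their successors [13, 14]; a version for quadratic phases over finite fields is in [15]. Scoring a chirp on progressively longer segments is familiar from pulsar searches [16]. Polynomial filters of a banded matrix are used in [9], pointwise bounds on sparse signals in [7], and selection by pairwise comparisons in [17].

## 1. Hermite transform as the domain of signal sparsity

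### 1.1 Basic definitions

Norms and inner products are those of complex $L^2$. The orthonormal Hermite functions satisfy $-\psi_p''+X^2\psi_p=(2p+1)\psi_p$ and

$$X\psi_p=\sqrt{\tfrac p2}\,\psi_{p-1}+\sqrt{\tfrac{p+1}2}\,\psi_{p+1},\qquad \psi_p'=\sqrt{\tfrac p2}\,\psi_{p-1}-\sqrt{\tfrac{p+1}2}\,\psi_{p+1}.\tag{1}$$

Fix $L,N\ge2$ and put $\Theta=[1/L,L]\times[-L,L]$. For $\theta=(\sigma,\tau)\in\Theta$, let

$$\psi_{p,\theta}(t)=\sigma^{-1/2}\psi_p\big((t-\tau)/\sigma\big).$$

A signal is *$K$-sparse in $\theta$* if it is a combination of at most $K$ of these functions. Let $\mathcal S_K$ be the set of such signals with orders below $N$ and any $\theta\in\Theta$. The best error is

$$E_K(x)=\min_{f\in\mathcal S_K}\|x-f\|.$$

The mismatch of two parameter pairs at order $p$ is

$$\Delta_p=\Delta_p(\theta,\theta')=(p+1)|\sigma-\sigma'|+\sqrt{p+1}\,|\tau-\tau'|.$$

Clearly $\Delta_p\le3L(p+1)$ and $|\Delta_p-\Delta_q|\le 3L|p-q|$. A *$p$-net* of a subset of $\Theta$ is a set of points of $\Theta$ that covers it to within $1/(12L)$ in $\Delta_p$. A $\Delta_p$-ball of radius $R$ has a rectangular $p$-net of $O((1+LR)^2)$ points.

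Throughout, $C$ is an absolute constant that may change between formulas, and $\zeta\in(0,1/2)$ is a failure probability.

The signal $x$ is a fixed Borel function that can be read at any real instant. Each of the following counts as one operation:

- reading a sample or drawing a uniform random number;
- an arithmetic operation, comparison or rounding on real numbers;
- evaluating an elementary function or a value $\psi_p(X)$.

### 1.2 Theorem on the reconstruction error

**Theorem 1.** *Let $K\ge1$ and $\varepsilon,\delta\in(0,1/2)$. There is a randomized algorithm which, for every $x$ with $\|x\|\le1$, returns the parameters, orders and amplitudes of a signal $\hat x\in\mathcal S_K$ such that*

$$\|x-\hat x\|^2\le(1+\varepsilon)E_K(x)^2+\delta^2$$

*with probability at least $0.99$. It uses at most $\big(KL\varepsilon^{-1}\log(N/\delta)\big)^C$ operations. The sampling instants are drawn in advance, independently of $x$.*

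The proof is completed in Section 4.

### 1.3 Hermite functions as frequency modulated signals

The following form of the classical asymptotics [18, §8.22] is needed.

**Lemma 1.** *Let $0<\kappa<1/2$, $p\ge\kappa^{-4}$, $\lambda=\sqrt{2p+1}$ and $\phi(X)=\int_0^X\sqrt{\lambda^2-u^2}\,du$. Put*

$$\tilde\psi_p(X)=\sqrt{2/\pi}\,(\lambda^2-X^2)^{-1/4}\cos(\phi(X)-p\pi/2)$$

*for $|X|\le(1-\kappa)\lambda$, and $\tilde\psi_p=0$ elsewhere. Then $\|\psi_p-\tilde\psi_p\|\le C\kappa^{1/4}$.*

*Proof.* On this interval $q=\lambda^2-X^2\ge\kappa\lambda^2$. As a function of $\phi$, the product $v=q^{1/4}\psi_p$ solves $v''+(1+V)v=0$, where

$$\int|V|\,d\phi=\int q^{-1/4}\,|(q^{-1/4})''|\,dX\le C\kappa^{-5/2}\lambda^{-2}\le C\kappa .$$

By Stirling's formula for $\psi_p(0)$ and $\psi_p'(0)$, the initial data of $v$ are within $O(1/p)$ of those of $\sqrt{2/\pi}\cos(\phi-p\pi/2)$. Gronwall's inequality gives $|\psi_p-\tilde\psi_p|\le C\kappa q^{-1/4}$ on the interval, an $L^2$ error of $O(\kappa)$.

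Integrating the oscillating part of $\tilde\psi_p^2$ by parts gives $\|\tilde\psi_p\|^2=1-O(\sqrt\kappa)$. Since $\|\psi_p\|=1$, the energy of $\psi_p$ outside the interval is $O(\sqrt\kappa)$. ∎

### 1.4 Estimation of coefficients from random samples

Define the probability density $\rho(t)=\big(2(e+|t|)\log^2(e+|t|)\big)^{-1}$ and the set

$$\mathcal C_M=\{g:\ |g|\le M\sqrt\rho\}.$$

The point $[g]_M$ of $\mathcal C_M$ nearest to $g$ is obtained by clipping $|g(t)|$ at $M\sqrt{\rho(t)}$.

**Lemma 2.** *Let $0<\eta<1/2$.*

*(a) For $\theta\in\Theta$ and $M=(L/\eta)^C\log(p+2)$, we have $\operatorname{dist}(\psi_{p,\theta},\mathcal C_M)\le\eta$.*

*(b) For $u\in L^2$ and $g\in\mathcal C_M$, the number $\langle u,g\rangle$ can be estimated to within $\eta\|u\|$, with probability at least $1-\zeta$, from $O((1+M^2/\eta^2)\log(1/\zeta))$ instants drawn from $\rho$. The value of $\|u\|$ need not be known.*

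*Proof.* (a) Let $\kappa$ be a small constant times $\eta^4$, and let $T=\sigma\sqrt{2p+1}\ge1/L$. If $p\ge\kappa^{-4}$, Lemma 1 gives an approximant bounded by $\kappa^{-1/4}T^{-1/2}$ and supported in $|t|\le L+T$. It lies in $\mathcal C_M$.

For smaller $p$, restrict $\psi_p$ to $|X|\le\sqrt{2p+1}/\eta$, and use $\|X\psi_p\|^2=p+\frac12$ and $|\psi_p|^2\le2\|\psi_p'\|$.

(b) For $t$ drawn from $\rho$, the variable $u(t)\overline{g(t)}/\rho(t)$ has mean $\langle u,g\rangle$ and second moment at most $M^2\|u\|^2$. Take medians of means of its real and imaginary parts. ∎

With $g=[\psi_{p,\theta}]_M$, any coefficient $\langle u,\psi_{p,\theta}\rangle$ is thus estimated to within $2\eta\|u\|$.

## 2. Detection of signal components

### 2.1 Instantaneous frequency estimation in arbitrary noise

Consider real $C^2$ phases $\phi_v$ on $[0,1]$, each computable in $O(1)$ operations. The parameter $v$ ranges over a cube $V\subset\mathbb R^d$ of side $\Omega\ge1$, with the maximum norm. The family is called *regular* if there are $A\ge1$ and $0<\gamma\le1$ such that, for all $v\ne v'$, the normalized difference of instantaneous frequencies $\chi=(\phi_v'-\phi_{v'}')/|v-v'|$ satisfies

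$$|\chi|\le1,\qquad|\chi'|\le A,\qquad \operatorname{meas}\{|\chi|\le b\}\le Ab^\gamma\quad(b>0).\tag{2}$$

The frequency curves may cross or touch.

**Example 1.** By Remez's inequality [19, §5.1], a polynomial of degree at most $n$, with maximum modulus at least $1$ on $[0,1]$, is at most $b$ in modulus on a set of measure at most $4b^{1/n}$. Hence polynomial phases of fixed degree, suitably normalized, are regular.

For a second family, take $v\in[\Omega,4\Omega]^3$. Let $q_v$ be the quadratic with values $v_1,v_2,v_3$ at $0,\frac12,1$, and put

$$\phi_v(s)=\int_0^s\sqrt{\Omega\, q_v(u)}\,du.\tag{3}$$

Interpolation at these nodes has Lebesgue constant $5/4$, so $5\Omega/8\le q_v\le35\Omega/8$. Also,

$$\chi=\frac{\sqrt\Omega}{\sqrt{q_v}+\sqrt{q_{v'}}}\cdot\frac{q_v-q_{v'}}{|v-v'|}.$$

The first factor lies in $[1/5,2/3]$ and has a bounded derivative. The second is a quadratic with maximum modulus in $[1,5/4]$. Thus (2) holds with $\gamma=1/2$ and an absolute $A$.

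**Theorem 2 (detection of frequency modulated components).** *Let the family be regular, $\|u\|_{L^2[0,1]}\le1$ and $0<\eta<1/2$. In $\eta^{-C'}\log^2(\Omega/\zeta)$ operations, where $C'$ depends only on $d,A,\gamma$, Algorithm 1 returns at most $\eta^{-C'}$ points of $V$. With probability at least $1-\zeta$, every $v$ with $|\langle u,e^{i\phi_v}\rangle|\ge\eta$ is within $1/2$ of a returned point.*

Let $M=4/\eta$ and $u_0=u\,1_{\{|u|\le M\}}$. Divide $[0,1]$ into $2^j$ equal intervals $I$, and let $c_v(I)$ be the average of $u_0e^{-i\phi_v}$ over $I$. The score at level $j$ is

$$\Gamma_j(v)^2=2^{-j}\sum_I|c_v(I)|^2=\mathbb E\,\operatorname{Re}\Big[u_0(s)\overline{u_0(s')}e^{-i(\phi_v(s)-\phi_v(s'))}\Big].\tag{4}$$

Here $s,s'$ are independent uniform points of one uniformly chosen $I$.

> **Algorithm 1. Coarse-to-fine search**
>
> **Input:** the signal $u$ and the threshold $\eta$.
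>
> 1. Let $j_0$ be the least integer with $2^{-j_0}\Omega\le\eta/8$. Start at level $j=j_0$ with the single cube $V$.
> 2. Estimate (4) at the centre of each current cube, from one set of random pairs for this level. Keep the cubes whose estimate is at least $\eta^2/4$. If more than $\eta^{-C'}$ remain, stop with an empty list.
> 3. If $j>0$, halve every side of the kept cubes, decrease $j$ by one and return to Step 2.
>
> **Output:** the centres kept at level $0$.

*Proof of Theorem 2.* The tree has at most $(C\Omega/\eta)^d$ cubes, and the variable in (4) is bounded by $M^2$. By Hoeffding's inequality, $O(d\eta^{-8}\log(\Omega/(\eta\zeta)))$ pairs per level make all estimates accurate to $\eta^2/8$, with probability at least $1-\zeta$. Assume this event. The side of a cube at level $j$ lies between $2^j\eta/16$ and $2^j\eta/8$.

*No component is lost.* We have $\|u-u_0\|_1\le1/M$. So a parameter $v$ as in the theorem has $\Gamma_j(v)\ge\Gamma_0(v)\ge3\eta/4$ for all $j$. On each $I$, the difference $\phi_v-\phi_{v'}$ is within $2^{-j}|v-v'|$ of a constant. Hence

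$$|\Gamma_j(v)-\Gamma_j(v')|\le2^{-j}|v-v'|.$$

The centre of the cube containing $v$ therefore has score at least $5\eta/8$, and the cube is kept.

*Distant parameters are almost orthogonal.* Let $Z=2^{-j}|v-v'|\ge1$ and $\Phi=\phi_v-\phi_{v'}$. Divide each $I$ into $n=\lceil Z^{2/3}\rceil$ equal parts. Linearizing $\Phi$ at any point $s$ of a part bounds the modulus of the average of $e^{i\Phi}$ over that part by

$$AZ/n^2+\min\{1,\ 2n/(Z|\chi(s)|)\}.$$

Integrate over $s$ and use (2) with $b=Z^{-1/6}$. This gives

$$\sum_I\Big|\int_Ie^{i\Phi}\Big|\le(2A+4)Z^{-\gamma/6}.\tag{5}$$

*Few cubes survive.* Define $Z_0$ by $M^2(2A+4)Z_0^{-\gamma/6}=\eta^4/128$. Take kept centres $v_1,\dots,v_m$ at mutual distances at least $2^jZ_0$. Let $g_a$ equal $c_{v_a}(I)e^{i\phi_{v_a}}$ on each $I$. Then

$$\Sigma:=\sum_a\|g_a\|^2=\Big\langle\sum_ag_a,u_0\Big\rangle\ge m\eta^2/8.$$

Since $|c_v(I)|\le M$, Cauchy–Schwarz and (5) give

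$$\Sigma^2\le\Big\|\sum_a g_a\Big\|^2\le\Sigma+m^2\eta^4/128\le\Sigma+\Sigma^2/2 .$$

Thus $m\le16/\eta^2$. Taking a maximal separated set shows that at most $16\eta^{-2}(32Z_0/\eta+1)^d\le\eta^{-C'}$ cubes are kept. So the search does not stop early, and the operation count follows. ∎

### 2.2 Hermite components with unknown parameters

**Theorem 3 (detection of Hermite components).** *Let $\|x\|\le1$ and $0<\eta<1/2$. A list $\mathcal A$ of pairs $(p,\theta_0)$, with $p<N$ and $\theta_0\in\Theta$, can be computed from non-adaptive samples in $(L\eta^{-1}\log(N/\zeta))^C$ operations, so that the following holds with probability at least $1-\zeta$. Whenever $p<N$, $\theta\in\Theta$ and $|\langle x,\psi_{p,\theta}\rangle|\ge\eta$, the list contains a pair $(p,\theta_0)$ with $\Delta_p(\theta,\theta_0)\le1/(12L)$.*

*Proof.* Put $\kappa=c_0\eta^4$ with a sufficiently small absolute $c_0$. For each order $p<\min(N,\kappa^{-4})$, list a $p$-net of all of $\Theta$.

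Now let $(p,\theta)$ be as in the statement, with $p\ge\kappa^{-4}$. Put $\lambda=\sqrt{2p+1}$ and $T=\sigma\lambda$. Below, $\Lambda$ denotes explicit bounds of the form $(L/\eta)^C$.

*Reduction to a short interval.* By Lemma 1, $\psi_{p,\theta}$ is within $\eta/2$ of a function $a(t)\cos\phi(t)$ supported in $|t-\tau|\le(1-\kappa)T$. On this support,

$$0\le a\le\kappa^{-1/4}T^{-1/2},\qquad |a'|\le\kappa^{-5/4}T^{-3/2},\qquad \phi'(t)^2=Q(t):=\frac{\lambda^2}{\sigma^2}-\frac{(t-\tau)^2}{\sigma^4}.$$

Let $\ell\in[\kappa^3T,2\kappa^3T)$ be a power of two. On each interval $J=[k\ell,(k+1)\ell]$ contained in the support, replace $a$ by one of its values there. Elsewhere replace it by zero. The $L^2$ change is $O(\kappa^{5/4})\le\eta/4$.

There are at most $2T/\ell$ such intervals. So for one of them and one choice of sign,

$$\ell^{-1/2}\Big|\int_Jx\,e^{\pm i\phi}\Big|\ge\frac\eta8\,\kappa^{1/4}(\ell/T)^{1/2}\ge\kappa^2.$$

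On $J$, the function $Q$ varies by a factor of at most $1+4\kappa^2<2$. Hence there is a power of two $\Omega^2$ with $\Omega^2\le\ell^2Q\le4\Omega^2$ on $J$, and $1\le\Omega\le2\kappa^3\lambda^2$. Under $t=\ell(k+s)$, the phase $\phi$ becomes a member of the family (3), up to a constant, with $\Omega q_v=\ell^2Q$.

*Search.* Apply Theorem 2, with threshold $\kappa^2$, to $u(s)=\sqrt\ell\,x(\ell(k+s))$ and to $\bar u$. Do this for all integers $|k|\le2L^2\kappa^{-3}$, all powers of two $\ell\in[\kappa^3/L,\,2L\sqrt{2N}]$, and all powers of two $\Omega^2\in[1,4N^2]$. Share the failure probability equally among the calls.

One returned point then defines a quadratic $\hat Q$ with $|Q-\hat Q|\le\Omega/\ell^2\le\Lambda$ on $J$.

*Recovery of the parameters.* Write $Q=Q_0+Q_1t+Q_2t^2$. Since $|k|\le\Lambda$ and $\ell\ge\lambda/\Lambda$, we have $|Q_i-\hat Q_i|\le\Lambda\lambda^{-i}$. Moreover,

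$$\sigma^{-4}=-Q_2,\qquad\tau=\sigma^4Q_1/2,\qquad\lambda^2=\sigma^2Q_0+\tau^2/\sigma^2.$$

Apply these formulas in turn to $\hat Q$, clipping $\hat\sigma^{-4}$ and $\hat\tau$ to their admissible ranges. Using $|Q_1|\le L^C$ and $|Q_0|\le L^C\lambda^2$, we get

$$|\sigma-\hat\sigma|\le\Lambda/\lambda^2,\qquad|\tau-\hat\tau|\le\Lambda/\lambda,\qquad|\lambda^2-\hat\lambda^2|\le\Lambda.$$

For every returned point, list all $p<N$ with $|2p+1-\hat\lambda^2|\le\Lambda$. Pair each of them with a $p$-net of $\{\theta:\Delta_p(\theta,\hat\theta)\le\Lambda\}$. This list has the required property and size. ∎

Because of the stopping rule in Algorithm 1, the operation count holds even when $\|x\|>1$.

### 2.3 Global optimization of the concentration measure

A noise-tolerant form of the $\ell_1$ measure is

$$\mathcal M_\eta(\theta)=\min_{c}\Big\{\tfrac12\Big\|x-\sum_{p<N}c_p\psi_{p,\theta}\Big\|^2+\eta\|c\|_1\Big\}=\tfrac12\|x\|^2-\tfrac12\sum_{p<N}\big(|\langle x,\psi_{p,\theta}\rangle|-\eta\big)_+^2 .$$

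Its derivative in $\eta$ at zero is the $\ell_1$-norm of the first $N$ coefficients.

By (1), the operators $\partial=d/dX$ and $G=X\partial+\frac12$ change the order by at most one and two, respectively. On the span of the orders at most $n$,

$$\|\partial\|\le\sqrt{2(n+1)},\qquad\|G\|\le n+1.\tag{6}$$

They generate shifts and dilations, so $\|\psi_{p,\theta}-\psi_{p,\theta'}\|\le2L\Delta_p$.

**Corollary 1.** *For $\|x\|\le1$ and $\eta,\varepsilon\in(0,1/2)$, a point $\theta$ with $\mathcal M_\eta(\theta)\le\min_\Theta\mathcal M_\eta+\varepsilon$ can be found with probability at least $0.99$ in $(L\eta^{-1}\varepsilon^{-1}\log N)^C$ operations.*

*Proof.* Orders absent from the list of Theorem 3 contribute nothing, for any $\theta$. So Lemma 2 estimates $\mathcal M_\eta(\theta)-\frac12\|x\|^2$ to within $\varepsilon/4$ at any given point.

At a minimizer $\theta^*$, at most $\eta^{-2}$ orders contribute. If there are none, $\mathcal M_\eta$ is constant. Otherwise let $P$ be the largest, so that

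$$\mathcal M_\eta(\theta)\le\mathcal M_\eta(\theta^*)+2L\eta^{-2}\Delta_P(\theta,\theta^*).$$

Cover the ball of radius $1/(12L)$ around each listed pair by a grid of mesh $\varepsilon\eta^2/(4L)$, and return the grid point with the smallest estimate. ∎

## 3. Influence of parameter mismatch on Hermite coefficients

Detection alone costs a power of $1/\delta$ at accuracy $\delta$. To reach $\log(1/\delta)$, an approximation must be subtracted and the search repeated. The residual then contains expansions in two different bases, which may almost cancel. This section controls that cancellation.

### 3.1 Relation between two Hermite bases

The functions $\psi_{q,\theta'}$ are eigenfunctions of $H=-\sigma'^2\partial_t^2+(t-\tau')^2/\sigma'^2$, with eigenvalues $2q+1$. Put

$$a=\frac{\sigma}{\sigma'},\quad b=\frac{\tau-\tau'}{\sigma'},\quad c=\frac{a^2+a^{-2}}2,\quad\mu=\frac{a^2-a^{-2}}2,\quad\nu=\sqrt2\,ab .$$

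In the variable $X=(t-\tau)/\sigma$ we have $H=-a^{-2}\partial^2+(aX+b)^2$. By (1), its matrix in the basis $\psi_{p,\theta}$ is symmetric and has five diagonals:

$$H_{pp}=c(2p+1)+b^2,\qquad H_{p,p+1}=\nu\sqrt{p+1},\qquad H_{p,p+2}=\mu\sqrt{(p+1)(p+2)}.\tag{7}$$

The numbers $|b|,c,|\mu|,|\nu|$ are at most $L^C$. Also,

$$L^{-4}\le c-|\mu|\le1\le c+|\mu|,\qquad L^{-3}\Delta_p\le|\mu|(p+1)+|\nu|\sqrt{p+1}\le L^C\Delta_p.\tag{8}$$

### 3.2 Small mismatch

**Lemma 3.** *For $0<\omega<1/2$, the function $\psi_{q,\theta'}$ is within $\omega$ of the span of the $\psi_{p,\theta}$ with $|p-q|\le L^C(1+\Delta_q+\log(1/\omega))$.*

*Proof.* Let $y_p=\langle\psi_{q,\theta'},\psi_{p,\theta}\rangle$, $k=|p-q|$ and $D_p=H_{pp}-(2q+1)$. The eigenvalue equation gives

$$|D_p||y_p|\le O_p\max_{|p'-p|\le2}|y_{p'}|,\qquad O_p=2|\nu|\sqrt{p+1}+2|\mu|(p+1)\le L^C(\Delta_q+k).$$

For $p>q$, (8) gives

$$D_p-O_p\ge2L^{-4}k-2|\mu|(2q+1)-|\mu|-2|\nu|\big(\sqrt{q+1}+\sqrt k\big).$$

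For $p<q$, it gives

$$-D_p-O_p\ge2k-2|\mu|(2q+1)-|\mu|-b^2-2|\nu|\sqrt{q+1}.$$

In both cases $|D_p|-O_p\ge L^{-4}k-L^C(1+\Delta_q)$. So for $k\ge k_0=L^C(1+\Delta_q)$,

$$|y_p|\le(1+L^{-C})^{-1}\max_{|p'-p|\le2}|y_{p'}|.$$

Iterate this $\lfloor(k-k_0)/2\rfloor$ times, use $|y_{p'}|\le1$, and sum the squares. ∎

Given an order $P$ and a point $\theta_0$, write $\sigma=\sigma_0e^\alpha$ and $\tau=\tau_0+\sigma_0\beta$. The *cell* of $(P,\theta_0)$ is the set of $\theta\in\Theta$ with $(P+1)|\alpha|\le1/12$ and $\sqrt{P+1}\,|\beta|\le1/12$. It is a rectangle in $(\alpha,\beta)$, and it contains every $\theta$ with $\Delta_P(\theta,\theta_0)\le1/(12L)$.

**Lemma 4.** *Let $p\le P$, $0<\omega<1/2$ and $D=\lceil C\log(1/\omega)\rceil$. Throughout the cell, $\psi_{p,\theta}$ is within $\omega$ of a polynomial $\Psi_p(\alpha,\beta)$ of degree $D$ with values in the span of the $\psi_{q,\theta_0}$, $|q-p|\le2D$. The polynomial can be computed in $D^C$ operations.*

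*Proof.* In the variable $X=(t-\tau_0)/\sigma_0$, the function is

$$e^{-\alpha/2}\psi_p\big(e^{-\alpha}(X-\beta)\big)=\sum_{i,j\ge0}\frac{(-\alpha)^i(-\beta)^j}{i!\,j!}\,\partial^jG^i\psi_p(X).$$

By (6), $\|G^i\psi_p\|\le i!\,(2p+2)^i$. The $l$-th subsequent derivative multiplies the norm by at most

$$\sqrt{2(p+2i+l)}\le\sqrt{2(p+1)(2i+1)l}.$$

Since $(2i+1)^j/j!\le e^{2i+1}$, the $(i,j)$ term has norm at most

$$\sqrt e\,\big(2e(p+1)|\alpha|\big)^i\big(\sqrt{2(p+1)}\,|\beta|\big)^j\le2\cdot2^{-i-j}.$$

Keep the terms with $i+j\le D$, and compute them from (1). ∎

### 3.3 Large mismatch and the uncertainty principle

**Theorem 4 (uncertainty principle for two Hermite bases).** *Let $0<\eta\le1$, and let $f$ and $y$ be $K$-sparse in $\theta\in\Theta$ and $\theta'\in\Theta$, respectively. If $\Delta_p(\theta,\theta')\ge R:=(KL/\eta)^C$, then*

$$|\langle y,\psi_{p,\theta}\rangle|\le\eta\|f-y\|,\qquad\text{and hence}\qquad|\langle f,\psi_{p,\theta}\rangle|\le2\|f-y\|.$$

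A bound on the coherence index would have $\|y\|$ on the right. The iteration needs $\|f-y\|$, which may be arbitrarily small.

*Proof.* Put $y_q=\langle y,\psi_{q,\theta}\rangle$ and $\eta_1=\eta/(4\sqrt K)$. It is first shown that, for suitable $m,R_0\le(KL/\eta)^C$,

$$\Delta_p\ge R_0\quad\Longrightarrow\quad|y_p|\le\eta_1\Big(\sum_{|q-p|\le m}|y_q|^2\Big)^{1/2}.\tag{9}$$

Let $m=4nK$, with $n$ chosen below. Take $R_0$ large enough that $p\ge m$. Set

$$u=\nu\sqrt{p+1},\qquad v=\mu(p+1),\qquad \tilde H=\frac{H-H_{pp}}{|u|+|v|}.$$

Let $J$ be the submatrix of $\tilde H$ on the orders $|q-p|\le m$. Let $J_0$ be the Toeplitz matrix of the same size with symbol

$$h(\xi)=\frac{2u\cos\xi+2v\cos2\xi}{|u|+|v|}.$$

Then $\|J_0\|\le2$, and by (7) and (8), $\|J-J_0\|\le L^Cm/\Delta_p\le1$.

The signal $y$ is a combination of at most $K$ eigenfunctions of $\tilde H$, with eigenvalues $\lambda_k$. Define

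$$g_k(\lambda)=\Big(1-\frac{(\lambda-\lambda_k)^2}{(3+|\lambda_k|)^2}\Big)^n,\qquad g=1-\prod_k(1-g_k).$$

Since $g(\lambda_k)=1$, we have $g(\tilde H)y=y$ exactly. So $y_p=\langle y,g(\tilde H)\psi_{p,\theta}\rangle$.

As $2\deg g\le m$, the function $g(\tilde H)\psi_{p,\theta}$ involves only the orders $|q-p|\le m$. Its coefficient vector is $g(J)e_p$, where $e_p$ is the unit vector at order $p$. It remains to show that $\|g(J)e_p\|\le\eta_1$.

On $[-3,3]$ we have $0\le g_k\le1$ and $g^2\le g\le\sum_k g_k$. Telescoping the $n$-th powers of the two contractions gives $\|g_k(J)-g_k(J_0)\|\le n\|J-J_0\|$. Because $J_0$ is banded,

$$\langle g_k(J_0)e_p,e_p\rangle=\frac1{2\pi}\int_0^{2\pi}g_k(h(\xi))\,d\xi\le\frac1{2\pi}\int_0^{2\pi}e^{-nh_k(\xi)^2}d\xi,\qquad h_k=\frac{h-\lambda_k}{3+|\lambda_k|}.$$

Here $h_k$ is a trigonometric polynomial of degree at most two, whose coefficients have absolute sum between $2/3$ and $1$. Apply Remez's inequality after the tangent half-angle substitution on each half of the circle. It shows that $|h_k|\le n^{-1/3}$ on a set of measure at most $Cn^{-1/12}$. Hence

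$$\|g(J)e_p\|^2\le K\big(Cn^{-1/12}+nL^Cm/\Delta_p\big).$$

Choose $n=\lceil(2CK/\eta_1^2)^{12}\rceil$, and then $R_0$, so that this is at most $\eta_1^2$. This proves (9).

Now let $S$ be the set of orders of $f$, and let $d=\|f-y\|$. Then $\sum_{q\notin S}|y_q|^2\le d^2$, so (9) gives

$$|y_p|\le\eta_1d+\tfrac14\max\{|y_q|:\ q\in S,\ |q-p|\le m\},$$

where an empty maximum is zero. Thus $|y_p|>2\eta_1d$ forces an order $q\in S$, within $m$ of $p$, with $|y_q|>2|y_p|$.

If $\Delta_p\ge R_0+3LKm$, this argument can be applied $K+1$ times in succession. It produces $K+1$ distinct elements of $S$, a contradiction. ∎

## 4. Reconstruction with unknown parameters

### 4.1 Comparison of candidate reconstructions

The error $\|x-z\|$ cannot be estimated from a few samples, since the noise may be impulsive. The difference of two squared errors can be.

**Lemma 5.** *Let $n$ signals of $\mathcal S_K$ with norms at most $3$ be given, and let $\varepsilon_1,\delta_1\in(0,1/2)$. Put $F(z)=\|x-z\|^2$, and let $F^*$ be its least value among them. With probability at least $1-\zeta$, one of the signals with $F\le(1+\varepsilon_1)F^*+\delta_1^2$ can be selected in $(nKL\varepsilon_1^{-1}\log(N/(\delta_1\zeta)))^C$ operations.*

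*Proof.* Let $\eta$ be a small constant times $\varepsilon_1$. Take two candidates $z,z'$, sparse in $\theta,\theta'$, and put $g=z'-z$.

Call an order *far* if $\Delta_p\ge R$, where $R$ is the bound of Theorem 4 at accuracy $1$. The far coefficients of both signals have modulus at most $2\|g\|$. Removing them from $g$ leaves a signal $g_0$ with $\|g_0\|\le(1+4K)\|g\|$.

By Lemma 3, $g_0$ is within $\eta\delta_1$ of its projection onto the span of $(KL\log(1/(\eta\delta_1)))^C$ functions of the basis $\theta'$. So $g$ is within $\eta\delta_1$ of a combination of Hermite functions whose coefficients have absolute sum at most $(KL\log(1/(\eta\delta_1)))^C\|g\|$. Applying Lemma 2(a) to each term gives an $M\le(KL\eta^{-1}\log(N/\delta_1))^C$ such that

$$\|g-[g]_{Ms}\|\le2\eta s\qquad\text{whenever }s\ge\max(\|g\|,\delta_1).$$

For such $s$, Lemma 2(b) estimates $\|g\|^2$ to within $5\eta s^2$. It also estimates $\langle x-z',g\rangle$ to within $3\eta s\|x-z'\|$.

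Start with $s=8$. Halve $s$ as long as $s\ge2\delta_1$ and the estimate of $\|g\|^2$ is at most $s^2/8$. The condition on $s$ is preserved, and at the end $s\le4\|g\|+2\delta_1$. Since

$$F(z)-F(z')=\|g\|^2+2\operatorname{Re}\langle x-z',g\rangle,$$

we obtain an estimate $\hat D(z,z')$ of this difference with error at most $\eta_1(F(z)+F(z')+\delta_1^2)$, where $\eta_1=C\eta\le\varepsilon_1/8$.

Select $z$ to minimize $\max_{z'}\hat D(z,z')$. For the best candidate this maximum is at most $\eta_1(2F^*+\delta_1^2)$. Comparing the selected signal with the best one gives

$$(1-\eta_1)F(z)\le(1+3\eta_1)F^*+2\eta_1\delta_1^2,$$

which implies the claim. ∎

### 4.2 Reconstruction algorithm

One refinement starts from a signal $y\in\mathcal S_K$, sparse in $\theta'$, with $\|y\|\le3$, and from a number $0<r\le1$. Its parameters are:

- $\eta=\varepsilon/(C_1K)$, with $C_1$ a large absolute constant;
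- $R$, from Theorem 4 for this $\eta$;
- $B$, the width in Lemma 3 for mismatch $R$ and accuracy $\eta r/3$;
- $\omega=\eta^2r^2/(100K)$, and the corresponding degree $D$ of Lemma 4.

> **Algorithm 2. One refinement**
>
> **Input:** the signal $x$, the approximation $y$ and the error level $r$.
>
> 1. Apply Theorem 3 to $(x-y)/r$ with threshold $\eta$, obtaining $\mathcal A$.
> 2. For each $p<N$ within $B$ of an order of $y$, add to $\mathcal A$ the pairs $(p,\theta_0)$, where $\theta_0$ runs over a $p$-net of $\{\theta:\Delta_p(\theta,\theta')\le R\}$.
> 3. For each $(P,\theta_0)\in\mathcal A$, let $\mathcal P$ be the set of orders in $\mathcal A$ not exceeding $P$. Let $W$ be the span of the $\psi_{q,\theta_0}$ with $q$ within $2D$ of $\mathcal P$.
>    - (a) Set $w=0$. Repeat $\lceil\log_2(2/(\eta r))\rceil$ times: estimate the projection of $x-w$ onto $W$ to within $\eta\|x-w\|/8$ by Lemma 2, and add it to $w$.
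>    - (b) Form the polynomials $a_p=\langle w,\Psi_p\rangle$, $p\in\mathcal P$. Maximize $\sum_{p\in S}|a_p|^2$ to within $\omega$, over $\theta$ in the cell and $S\subset\mathcal P$ with $|S|\le K$. Record the candidate $z=\sum_{p\in S}a_p\psi_{p,\theta}$.
> 4. Discard the candidates of norm above $3$ and add the zero signal. Apply Lemma 5 with $\varepsilon_1=\varepsilon/100$ and $\delta_1=\varepsilon r/10$.
>
> **Output:** the selected signal $y^+$.

Step 3(b) uses the following result [20, Ch. 13]. For $n$ real polynomials of degree at most $d$ in two variables, the sign patterns attained in the plane can be listed in $(nd)^{O(1)}$ arithmetic operations and comparisons.

Apply it to the differences $|a_p|^2-|a_q|^2$ and the sides of the cell. This lists all orderings of the $|a_p|$, and so gives polynomially many sets $S$ that include a maximizing one.

For each $S$, the same result decides whether the objective reaches a given value on a given rectangle. Bisection on the value, and then on the rectangle, gives an $\omega$-maximizer in $O(\log(K/\omega))$ steps when $\|w\|\le2$. Indeed, the series of Lemma 4 then makes the objective $O(K)$-Lipschitz in $((P+1)\alpha,\sqrt{P+1}\,\beta)$. Pairs with $\|w\|>2$ are skipped.

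**Lemma 6.** *If $\|x-y\|\le r$ and all randomized calls meet their guarantees, then*

$$\|x-y^+\|^2\le E_K(x)^2+\varepsilon r^2/32.$$

*Proof.* Let $E=E_K(x)\le r$, and let $f=\sum_{p\in S}c_p\psi_{p,\theta}$ be optimal. Then $c_p=\langle x,\psi_{p,\theta}\rangle$ and $\|f-y\|\le2r$. Let $f_1$ consist of the terms with $|c_p|>3\eta r$, so that

$$\|x-f_1\|^2\le E^2+9K\eta^2r^2.$$

It suffices to find a candidate $z$ with

$$\|x-z\|^2\le\|x-f_1\|^2+C\eta r^2.\tag{10}$$

For large $C_1$, the right side is at most $E^2+\varepsilon r^2/100$, and Step 4 gives the claim. If $f_1=0$, the zero signal serves, so assume $f_1\ne0$.

*Every order of $f_1$ is listed with accurate parameters.* Let $p$ be such an order. If $|\langle x-y,\psi_{p,\theta}\rangle|\ge\eta r$, Step 1 lists a pair $(p,\theta_0)$ whose cell contains $\theta$.

Otherwise $|\langle y,\psi_{p,\theta}\rangle|>2\eta r\ge\eta\|f-y\|$. Theorem 4 then gives $\Delta_p(\theta,\theta')<R$. Moreover, $p$ is within $B$ of an order of $y$, since otherwise Lemma 3 would bound this inner product by $\eta r$. So Step 2 lists such a pair.

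Fix the pair $(P,\theta_0)$ obtained for the largest order of $f_1$. Then all orders of $f_1$ lie in $\mathcal P$, and $\theta$ lies in the cell.

*This pair gives (10).* By Lemma 4, any $K$-term signal of norm at most $3$, with orders in $\mathcal P$ and parameters in the cell, is within $3\sqrt K\omega\le\eta r$ of $W$. Applied to $f_1$, this gives $\operatorname{dist}(x,W)\le2r$.

Let $d_k$ be the distance from $w$ to the projection of $x$ onto $W$, after $k$ repetitions in Step 3(a). Then $d_0\le1$ and $d_{k+1}\le\frac\eta8(2r+d_k)$. So the final distance is at most $\eta r$, and $\|w\|\le2$.

In Step 3(b), $|a_p-\langle w,\psi_{p,\theta}\rangle|\le2\omega$ throughout the cell. The objective therefore differs from the energy of the exact projection of $w$ by at most $10K\omega$. It follows that $\|z\|\le3$ and

$$\|w-z\|^2\le\|w-f_1\|^2+25K\omega\le\|w-f_1\|^2+\eta^2r^2.$$

For $g=z$ and for $g=f_1$, splitting along $W$ and its orthogonal complement gives

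$$\|x-g\|^2=\big(\operatorname{dist}(x,W)+O(\eta r)\big)^2+\big(\|w-g\|+O(\eta r)\big)^2.$$

All distances here are $O(r)$, so (10) follows. ∎

### 4.3 Proof of the theorem on the reconstruction error

Put $y_0=0$, $r_i=2^{-i}$ and $i_*=\lceil\log_2(1/\delta)\rceil$. For $0\le i\le i_*$, compute $y_{i+1}$ by Algorithm 2 from $(y_i,r_i)$. Select $\hat x$ among these outputs by Lemma 5, with $\varepsilon_1=\varepsilon/4$ and $\delta_1=\delta/2$.

All list sizes, dimensions and iteration counts are bounded in advance by $(KL\varepsilon^{-1}\log(N/\delta))^C$. Each randomized call uses fresh samples and is given an equal share of the failure probability $0.01$. Its instants come from $\rho$ or from the fixed distributions of Theorem 3, so all of them can be drawn beforehand. This proves the claims on cost and sampling.

Assume that no call with valid hypotheses fails, and put $E=E_K(x)$. Initially $\|x-y_0\|\le r_0$. If $\|x-y_i\|\le r_i$ and $E\le r_i/4$, Lemma 6 gives $\|x-y_{i+1}\|\le r_{i+1}$.

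Let $i$ be the first index with $E>r_i/4$, or $i=i_*$ if there is none. Lemma 6 applies at this index and gives

$$\|x-y_{i+1}\|^2\le(1+\varepsilon/2)E^2+\delta^2/64.$$

The final selection therefore satisfies $\|x-\hat x\|^2\le(1+\varepsilon)E^2+\delta^2$. ∎

### 4.4 Accuracy of the scaling factor and the time shift

**Corollary 2.** *Let $x=f+u$ with $\|x\|\le1$, where $f\in\mathcal S_K$ has parameters $(\sigma,\tau)$ and $u$ is arbitrary noise. Suppose that the coefficient of $f$ at order $p$ exceeds $6\|u\|+2\delta$ in modulus. Then, with probability at least $0.99$, the parameters returned in Theorem 1 satisfy*

$$|\hat\sigma-\sigma|\le\frac{(KL)^C}{p+1},\qquad|\hat\tau-\tau|\le\frac{(KL)^C}{\sqrt{p+1}}.$$

*Proof.* Theorem 1 gives $\|f-\hat x\|\le3\|u\|+\delta$. Apply Theorem 4 with $y=\hat x$ and $\eta=1$. ∎

**Example 2.** A polynomial dependence on $L$ cannot be avoided, even for $K=1$. Restrict the Gaussian $\psi_{0,(1/L,\tau)}$ to $|t-\tau|<2/L$. Less than $0.005$ of its energy is lost, and there are $\lfloor L^2/2\rfloor$ such signals with disjoint supports. One output can satisfy Theorem 1 for at most one of them.

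If the signal is chosen uniformly among these, an algorithm that reads $n$ samples, even adaptively, succeeds with probability at most $(n+1)/\lfloor L^2/2\rfloor$.

## Conclusion

The choice of the Hermite parameters and the reconstruction of a sparse signal can be solved as one problem. For a fixed parameter range and arbitrary finite-energy noise, the best $K$-term squared error is reached up to a factor $1+\varepsilon$ and an additive $\delta^2$. The cost is polynomial in $K$, $1/\varepsilon$, $\log N$ and $\log(1/\delta)$.

The result is a complexity bound. Its exponents are large, they have not been optimized, and no numerical experiments are reported. It assumes exact real arithmetic, unit-cost values of Hermite functions and freely chosen sampling instants. Smaller exponents, a finite-precision analysis and sampling restricted to a prescribed grid remain topics for further research.
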